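# Decentralized Triple-Hierarchical Convex Optimization without Error Bounds, Given the Affine Hull of the Fixed Point Set

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the minimization of a strongly convex sum of convex functions over the solution set of a monotone variational inequality posed on an intersection $C$ of fixed point sets. Iiduka stated that an incremental algorithm solves this triple-hierarchical problem, for firmly nonexpansive mappings and inverse-strongly monotone operators, with no regularity hypothesis. We show that the statement is false and that no choice of step sizes repairs it, even when $C$ is a planar set with an interior point. We then give an incremental algorithm that converges on every solvable instance in Euclidean space once it is supplied with the affine hull of $C$. In Hilbert space it converges strongly if $C$ has nonempty interior relative to a known closed affine subspace and the operators and subgradients are bounded on bounded sets. The step sizes do not depend on the instance. The mappings may be arbitrary cutters, evaluated exactly, and no error bound, continuity, paramonotonicity, or smoothness is assumed. We determine exactly which power-law step sizes work and prove rates for averaged iterates. A variant needs no affine hull. It converges under a condition on the directions of the residuals, which follows from an interior point and, for nonexpansive cutters, from a Hölder error bound.

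**Keywords** cutter · decentralized optimization · error bound · fixed point · hierarchical constrained convex optimization · incremental algorithm

**Mathematics Subject Classification** 65K05 · 65K15 · 90C25

## 1 Introduction

Hierarchical optimization arises when requirements are ranked, as in network resource allocation with rate demands that cannot all be met [12]. This paper concerns problems with three stages. The first stage defines the set $C$ of common fixed points of mappings $T_k$. The second selects the solution set $S$ of a monotone variational inequality over $C$. The third minimizes a strongly convex function over $S$.

When the projection onto $C$ is available, only two stages remain, and iterative regularization [1] applies. See [14] for an incremental version and [5,9] for recent two-level methods. When $C$ is accessible only through the $T_k$, the convergence theorems known to us need one of the following:

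- an error bound that controls the distance to $C$ by a residual [7,13,16,21];
- a common solution of the two lower stages taken separately [21];
- a condition on the generated sequence itself [11].

Iiduka [12, Theorem 4.1] stated that an incremental algorithm converges without any such restriction. Example 3.1 below refutes this statement. Moreover, no method whose iterates depend continuously on the $T_k$ converges on all instances in which $C$ has an interior point (Proposition 3.1).

Our main contribution is an incremental algorithm (Algorithm 1) that solves all of these instances. More generally, Theorem 4.1 shows that it solves *every* instance in $\mathbb R^N$ when the affine hull of $C$ is given, however small the residuals $x-T_k(x)$ may be outside $C$. Each of the three standing assumptions of [12] is also weakened. Theorem 4.2 treats an unknown affine hull. It replaces the error bound by a strictly weaker condition that involves only the directions of the residuals.

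The building blocks of the algorithm are known. Stepping a prescribed distance beyond $T_k(x)$ comes from finitely convergent feasibility methods [3,15,19]. Switching between feasibility steps and objective steps is due to Polyak [18], and restarting with a growing radius is due to Chen and Zhu [8]. The proofs use the usual estimate for incremental steps [17] and an averaging argument in the manner of Bruck [6]. What is new, to our knowledge, is that these devices remove the error bound from the triple-hierarchical problem.

Section 2 collects preliminaries. Section 3 states the problem and the limitations of existing algorithms. Section 4 gives the algorithm, its analysis, and two applications. Section 5 concludes.

## 2 Mathematical preliminaries

Let $H$ be a real Hilbert space and $\mathbb N:=\{0,1,\dots\}$. We write $B(x,\delta)$ for a closed ball. For a nonempty closed convex set $C$, we write $P_C$ for the metric projection, $\mathrm d(x,C)$ for the distance, and $N_C$ for the normal cone operator. The affine hull is $\operatorname{aff}C$, and $\operatorname{ri}C$ is the interior relative to it. In $\mathbb R^N$ one always has $\operatorname{ri}C\neq\emptyset$.

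### 2.1 Convexity and monotonicity

A function $f$ is *$\mu$-strongly convex*, with $\mu>0$, if $f-\frac\mu2\|\cdot\|^2$ is convex. The following fact is standard [2].

**Proposition 2.1** *A continuous $\mu$-strongly convex function $f\colon H\to\mathbb R$ has a unique minimizer $x^\star$ over a nonempty closed convex set $S$. There is $b^\star\in\partial f(x^\star)$ such that $\langle b^\star,x-x^\star\rangle\ge0$ for all $x\in S$, and*
$$f(x)-f(x^\star)\ge\langle b^\star,x-x^\star\rangle+\tfrac\mu2\|x-x^\star\|^2\qquad(x\in H).\tag{1}$$

A set-valued operator $A$ is *monotone* if $\langle a-a',x-x'\rangle\ge0$ whenever $a\in A(x)$ and $a'\in A(x')$. It is *maximal monotone* if it also has no proper monotone extension. Continuous monotone mappings on $H$ are maximal monotone [2]. The sum of two maximal monotone operators is maximal monotone if one of them has domain $H$ [20].

### 2.2 Fixed point and variational inequality

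A mapping $T\colon H\to H$ with $\operatorname{Fix}(T)\ne\emptyset$ is a *cutter* if
$$\langle x-T(x),x-y\rangle\ge\|x-T(x)\|^2\qquad(x\in H,\ y\in\operatorname{Fix}(T)).\tag{2}$$
Its fixed point set is closed and convex. Examples are firmly nonexpansive mappings with a fixed point, subgradient projections, and $(\mathrm{Id}+Q)/2$ for quasi-nonexpansive $Q$ [2,3].

Let $\mathrm{VI}(C,A)$ be the set of $x\in C$ for which some $a\in A(x)$ satisfies $\langle a,y-x\rangle\ge0$ for all $y\in C$.

**Proposition 2.2** *If $A$ is maximal monotone with domain $H$, and $C$ is nonempty, closed, and convex, then*
$$\mathrm{VI}(C,A)=\{x\in C:\langle a,x-y\rangle\le0\text{ for all }y\in C,\ a\in A(y)\}.$$
*In particular, this set is closed and convex.*

*Proof* Monotonicity gives "$\subset$". If $x$ belongs to the right side, then $\langle a+v,y-x\rangle\ge0$ for all $y\in C$, $a\in A(y)$, and $v\in N_C(y)$. Since $A+N_C$ is maximal monotone, $0\in A(x)+N_C(x)$. □

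## 3 Triple-hierarchical constrained convex optimization problem

**Assumption 3.1**

- (A1) $T_1,\dots,T_K$ are cutters, and $C:=\bigcap_k\operatorname{Fix}(T_k)\ne\emptyset$.
- (A2) $A_1,\dots,A_J$ are maximal monotone, have domain $H$, and are bounded on bounded sets. With $A:=\sum_jA_j$, the set $S:=\mathrm{VI}(C,A)$ is nonempty.
- (A3) $f_1,\dots,f_I\colon H\to\mathbb R$ are convex and Lipschitz on bounded sets, and $f:=\sum_if_i$ is $\mu$-strongly convex.

The two conditions on bounded sets hold automatically in $\mathbb R^N$.

**Problem 3.1** *Under Assumption 3.1, find the unique minimizer $x^\star$ of $f$ over $S$.*

The problem of [12] is the special case in which $H=\mathbb R^N$, each $T_k$ is firmly nonexpansive, each $A_j$ is inverse-strongly monotone, and each $f_i$ is strongly convex with a Lipschitz gradient.

### 3.1 Existing algorithms for Problem 3.1 and their limitations

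For $I=J=K=1$, the algorithm of [12] is
$$x_{n+1}:=T\circ(\mathrm{Id}-\lambda_nA)\circ(\mathrm{Id}-\alpha_n\nabla f)(x_n).\tag{3}$$
The step sizes in [12, Theorem 4.1] tend to zero and satisfy $\sum_n\alpha_n=\infty$ and $\lambda_n=o(\alpha_n)$.

**Example 3.1** Let $H=\mathbb R$, $T=\mathrm{Id}$, $A(x)=(x-1)/4$, and $f(x)=x^2/2$. Then $x^\star=1$, and (3) reads
$$x_{n+1}=(1-\lambda_n/4)(1-\alpha_n)x_n+\lambda_n/4.\tag{4}$$
With the step sizes above, $|x_{n+1}|\le(1-\alpha_n)|x_n|+o(\alpha_n)$ for large $n$. Hence $x_n\to0\ne x^\star$.

Thus [12, Theorem 4.1] is false. The proof of [12, Lemma 4.3] bounds the sum of two series from above and infers a bound for each, although their terms have no fixed sign. The loss of the middle stage in this step-size regime is also noted, for another algorithm, in [21, Theorem 12].

The natural remedy is to take $\alpha_n=o(\lambda_n)$. Results in that regime, such as [16], rely on a *Hölder error bound*. We use this term in its local form: for each bounded set $X$ there are $\kappa>0$ and $\theta\in(0,1]$ with
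$$\mathrm d\Big(x,\bigcap_k\operatorname{Fix}(T_k)\Big)\le\kappa\max_k\|x-T_k(x)\|^\theta\qquad(x\in X).\tag{5}$$
If the $T_k$ are metric projections, an interior point of $C$ implies (5) [10]. For general firmly nonexpansive mappings, an interior point is not enough for methods like (3).

**Proposition 3.1** *Let $H=\mathbb R^2$, $A\equiv(0,1)$, and $f=\frac12\|\cdot\|^2$. Suppose that a method assigns a sequence $(x_n(T))_{n\in\mathbb N}$ to each firmly nonexpansive $T$. Suppose that each $x_n(T)$ is continuous in $T$ for uniform convergence on bounded sets. Then there is such a $T$, whose fixed point set is compact and has nonempty interior, for which $x_n(T)$ does not converge to $x^\star$.*

*Proof* The sets $C_l:=\{(s,t):0\le s\le1,\ -s/l\le t\le1\}$, $l\ge1$, decrease to $[0,1]^2$. For a nonzero sequence $c=(c_l)_{l\geq1}$ with $c_l\ge0$ and $\sum_lc_l\le1$, put
$$T_c:=\mathrm{Id}-\sum_lc_l(\mathrm{Id}-P_{C_l}).$$
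This convex combination of firmly nonexpansive mappings is firmly nonexpansive. Since $0\in C_l$, inequality (2) gives
$$\langle x-T_c(x),x\rangle\ge\sum_lc_l\,\mathrm d(x,C_l)^2,\qquad\|T_c(x)-T_{c'}(x)\|\le\|c-c'\|_1\|x\|.$$
Thus $\operatorname{Fix}(T_c)=\bigcap_{c_l>0}C_l$, and $x_n(T_c)$ is continuous in $c\in\ell^1$. If the support of $c$ is $\{1,\dots,l\}$, then $x^\star=(1,-1/l)$. If all $c_l$ are positive, then $S=[0,1]\times\{0\}$ and $x^\star=0$.

Suppose that the method succeeds for every $T_c$. Set $c_1:=1/2$ and $n_0:=0$. Given $c^l:=(c_1,\dots,c_l,0,\dots)$, convergence and continuity yield $n_l>n_{l-1}$ and $\xi_l\in(0,1]$ such that $\|x_{n_l}(T_c)\|>1/2$ whenever $\|c-c^l\|_1\le\xi_l$. Set $c_{l+1}:=2^{-l-1}\min\{\xi_1,\dots,\xi_l\}$. The resulting positive sequence $c$ satisfies $\|c-c^l\|_1\le\xi_l$ for all $l$. Hence $x_n(T_c)\not\to0$, a contradiction. □

By induction on $n$, the continuity hypothesis holds for (3) with any prescribed step sizes. It also holds for the fixed point iterations of [11,16,21]. The algorithm below escapes Proposition 3.1 by normalizing the residual, which is a discontinuous operation.

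## 4 Incremental optimization algorithm

Fix a closed affine subspace $V\supset C$; the choice $V=H$ is allowed. Let $\Pi$ be the orthogonal projection onto the linear subspace $V-V$. For $z\in V$, define
$$e_k(z):=\Pi(z-T_k(z)),\qquad\nu_k(z):=\begin{cases}e_k(z)/\|e_k(z)\|&\text{if }e_k(z)\ne0,\\0&\text{otherwise.}\end{cases}$$

**Algorithm 1** Incremental algorithm with overshoot for Problem 3.1

*Require:* $x_0\in V$; positive sequences $(\alpha_n)$, $(\lambda_n)$, $(r_n)$; a choice of the *switching* or the *plain* rule.

Set $m\leftarrow1$. For $n=0,1,\dots$:

1. Set $z_{n,0}:=x_n$. For $k=1,\dots,K$, set
$$z_{n,k}:=z_{n,k-1}-e_k(z_{n,k-1})-r_n\nu_k(z_{n,k-1}).$$
2. Set $y_n=y_{n,0}:=z_{n,K}$. If the rule is switching and $e_k(z_{n,k-1})\ne0$ for some $k$, set $\chi_n:=0$. Otherwise set $\chi_n:=1$.
3. For $i=1,\dots,I$, pick $g_{n,i}\in\partial f_i(y_{n,i-1})$ and set $y_{n,i}:=y_{n,i-1}-\chi_n\alpha_n\Pi g_{n,i}$.
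4. For $j=1,\dots,J$, pick $a_{n,j}\in A_j(y_{n,I+j-1})$ and set $y_{n,I+j}:=y_{n,I+j-1}-\chi_n\lambda_n\Pi a_{n,j}$.
5. Set $w_n:=y_{n,I+J}$. If $\|w_n-x_0\|\le m$, set $x_{n+1}:=w_n$. Otherwise *restart*: set $x_{n+1}:=x_0$ and $m\leftarrow m+1$.

Each update in Steps 1, 3, and 4 uses a single $T_k$, $f_i$, or $A_j$. The agents share $V$ and pass one vector and one bit around a ring.

**Assumption 4.1** *The sequences $\lambda_n$ and $\epsilon_n:=\alpha_n/\lambda_n$ lie in $(0,1]$, are nonincreasing, and tend to $0$. Moreover, $\sum_n\alpha_n=\infty$.*

**Theorem 4.1** *Let Assumptions 3.1 and 4.1 hold, with $\lambda_n^2=o(\alpha_n)$. Suppose that $C$ has nonempty interior relative to $V$, which is always the case when $H=\mathbb R^N$ and $V=\operatorname{aff}C$. Run Algorithm 1 with the switching rule and $r_n:=\lambda_n$.*

(i) *The sequence $(x_n)$ converges strongly to the solution $x^\star$ of Problem 3.1.*

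(ii) *Let $\lambda_n=(n+1)^{-1/2}$ and $\alpha_n=(n+1)^{-1/2-c}$ with $c\in(0,1/2)$. For large $n$, the average*
$$\hat x_n:=\sum_{l=n}^{2n-1}\chi_l\alpha_lx_l\Big/\sum_{l=n}^{2n-1}\chi_l\alpha_l$$
*is well defined and belongs to $C$. For every nonempty bounded $X\subset C$,*
$$f(\hat x_n)-f(x^\star)\le\mathcal O(n^{c-1/2}),\qquad\sup_{y\in X,\ a\in A(y)}\langle a,\hat x_n-y\rangle\le\mathcal O(n^{-c}).$$

Among power laws, the step-size conditions cannot be relaxed.

**Proposition 4.1** *Let $\alpha_n=(n+1)^{-u}$ and $r_n=\lambda_n=(n+1)^{-v}$ with $u,v>0$. The switching algorithm converges to $x^\star$ for all instances and initial points allowed in Theorem 4.1 if and only if $v<u<2v$ and $u\le1$.*

The second theorem can be used with $V=H$ even if $C$ has empty interior.

**Assumption 4.2** *There is $\bar x\in C$ such that, for each bounded $X\subset V$, some $\kappa>0$ and $\theta\in(0,1]$ satisfy*
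$$\mathrm d(x,C)\le\kappa\Big(\max_k\big\{\|x-z_k\|+\langle\nu_k(z_k),z_k-\bar x\rangle\big\}\Big)^\theta\qquad(x,z_1,\dots,z_K\in X).\tag{6}$$

The inner products in (6) are nonnegative by Lemma 4.1 below.

**Theorem 4.2** *Let Assumptions 3.1, 4.1, and 4.2 hold, with $\lambda_n^{1+\gamma}=o(\alpha_n)$ for every $\gamma>0$. Then the sequence $(x_n)$ generated by Algorithm 1 with the plain rule and $r_n:=\lambda_n^{3/5}$ converges strongly to $x^\star$.*

An admissible choice is $\lambda_n=(n+1)^{-1/2}$ and $\alpha_n=\lambda_n/\log(n+3)$.

**Proposition 4.2** *Let (A1) hold and let $V=H$.*

(i) *Suppose that $\{1,\dots,K\}=\mathcal K_1\cup\mathcal K_2$, where either set may be empty. Suppose that the $T_k$ with $k\in\mathcal K_1$ are nonexpansive and that this subfamily satisfies (5). Suppose also that some $\bar x\in C$ is interior to $\operatorname{Fix}(T_k)$ for every $k\in\mathcal K_2$. Then Assumption 4.2 holds.*

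(ii) *Let $H=\mathbb R^N$ and $\bigcap_k\operatorname{ri}\operatorname{Fix}(T_k)\ne\emptyset$. Let $P_k$ and $\Pi_k$ be the projections onto $V_k:=\operatorname{aff}\operatorname{Fix}(T_k)$ and $V_k-V_k$. Then the $2K$ mappings $P_k$ and $\hat T_k:=\mathrm{Id}-\Pi_k(P_k-T_kP_k)$ are cutters with common fixed point set $C$, and they satisfy Assumption 4.2.*

The algorithm does not need to know the partition in (i). In (ii), each agent needs only the affine hull of its own set.

We now compare these results with earlier ones. With $V=\mathbb R^2$, both theorems cover the instances of Proposition 3.1, a class that the iterations of [11,12,16,21] cannot solve with any prescribed parameters. Taking $\mathcal K_2=\emptyset$ shows that Theorem 4.2 also covers nonexpansive cutters satisfying (5), with no knowledge of $\theta$.

Condition (6) is unchanged when the residuals are multiplied by positive functions. For example, it holds for $T(x)=x-\exp(-1/\mathrm d(x,C))(x-P_C(x))$, extended by the identity on $C$, for every nonempty closed convex $C\ne H$. This mapping violates (5).

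Finally, $c=1/4$ in Theorem 4.1(ii) gives accuracy $\varepsilon$ in both measures after $\mathcal O(\varepsilon^{-4})$ iterations. The same order is obtained in [14], where $f$ may be merely convex but every agent projects exactly onto a compact $C$.

### 4.1 Proofs of Theorems 4.1 and 4.2

We prove the theorems together and assume the hypotheses of one of them throughout. For Theorem 4.1, fix $\bar x\in C$ and $\delta>0$ with $V\cap B(\bar x,\delta)\subset C$. For Theorem 4.2, take $\bar x$ from Assumption 4.2. All iterates lie in $V$. Put $\beta_n:=\chi_n\alpha_n$ and $B_R:=B(x_0,R)$.

Choose $a^\star\in A(x^\star)$ with $\langle a^\star,y-x^\star\rangle\ge0$ for all $y\in C$, and put $L:=\|a^\star\|+1$. Since $\langle a^\star,x-x^\star\rangle\ge\langle a^\star,x-P_C(x)\rangle$, we have
$$\langle a^\star,x-x^\star\rangle+L\,\mathrm d(x,C)\ge\mathrm d(x,C)\qquad(x\in H).\tag{7}$$

**Lemma 4.1** *Let $z\in V$.*

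(i) *We have $e_k(z)=0$ if and only if $z\in\operatorname{Fix}(T_k)$. For $y\in V\cap\operatorname{Fix}(T_k)$,*
$$\langle\nu_k(z),z-y\rangle\ge\|z-T_k(z)\|\ge\|e_k(z)\|.$$

(ii) *If $V\cap B(\bar x,\delta)\subset\operatorname{Fix}(T_k)$ and $z\notin\operatorname{Fix}(T_k)$, then $\langle\nu_k(z),z-\bar x\rangle\ge\delta$.*

*Proof* Since $z-y\in V-V$, inequality (2) gives
$$\langle e_k(z),z-y\rangle=\langle z-T_k(z),z-y\rangle\ge\|z-T_k(z)\|^2\ge\|e_k(z)\|\,\|z-T_k(z)\|.$$
This proves (i). For (ii), take $y=\bar x+\delta\nu_k(z)$. □

**Lemma 4.2** *For $y\in C$, let $s_n(y):=\sum_k\langle\nu_k(z_{n,k-1}),z_{n,k-1}-y\rangle\ge0$. Then*
$$\|y_n-y\|^2\le\|x_n-y\|^2-2r_ns_n(y)+2Kr_n^2.\tag{8}$$
*Moreover, for $0\le k\le K$, we have $\|z_{n,k}-y\|^2\le\|x_n-y\|^2+2K$ and $\|y_n-z_{n,k}\|\le s_n(y)+Kr_n$.*

*Proof* Write $z:=z_{n,k-1}$, $\ell:=\|e_k(z)\|$, and $\sigma:=\langle\nu_k(z),z-y\rangle\ge\ell$. Then $z_{n,k}=z-(\ell+r_n)\nu_k(z)$. Hence $\|z_{n,k}-z\|\le\sigma+r_n$ and
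$$\|z_{n,k}-y\|^2-\|z-y\|^2\le2\ell^2+2r_n^2-2(\ell+r_n)\sigma\le2r_n^2-2r_n\sigma.$$
Sum these inequalities over $k$ and use $r_n\le1$. □

**Lemma 4.3** *For each $R>0$ there is $M>0$ such that the following holds for all sufficiently large $n$. If $x_n\in B_R$, then*
$$\|w_n-y_n\|\le M\chi_n\lambda_n,\qquad\|w_n-\bar x\|^2\le\|y_n-\bar x\|^2+M\chi_n\lambda_n,\tag{9}$$
*and, for all $y\in C\cap B_R$ and $a\in A(y)$,*
$$\|w_n-y\|^2\le\|y_n-y\|^2-2\beta_n(f(y_n)-f(y))-2\chi_n\lambda_n\langle a,y_n-y\rangle+M\chi_n\lambda_n^2.\tag{10}$$

*Proof* We may assume $\chi_n=1$. By Lemma 4.2, there is $R'\ge R$, independent of $n$, with $y_n\in B_{R'}$. Let $G$ bound all values of $\partial f_i$ and $A_j$ on $B_{R'+1}$. Take $n$ so large that $(I+J)G\lambda_n\le1$. Since $\alpha_n\le\lambda_n$, induction gives $\|y_{n,l}-y_n\|\le lG\lambda_n\le1$ for $l\le I+J$. This implies (9).

Write $a=\sum_ja_j$ with $a_j\in A_j(y)$. Since $y_{n,l}-y\in V-V$, convexity and monotonicity give
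$$\|y_{n,i}-y\|^2\le\|y_{n,i-1}-y\|^2-2\alpha_n(f_i(y_{n,i-1})-f_i(y))+G^2\lambda_n^2,$$
$$\|y_{n,I+j}-y\|^2\le\|y_{n,I+j-1}-y\|^2-2\lambda_n\langle a_j,y_{n,I+j-1}-y\rangle+G^2\lambda_n^2.$$
Replacing the intermediate point by $y_n$ in a middle term changes that term by at most $2(I+J)G^2\lambda_n^2$. Summation yields (10). □

The next lemma is the key step. We add a small multiple of $\|x-\bar x\|^2$ to the usual Lyapunov function. Its decrease compensates for the errors made outside $C$, regardless of the size of the residuals. Define
$$W_n(x,y):=\|x-y\|^2+\rho_n\|x-\bar x\|^2,\qquad\rho_n:=\begin{cases}2K\lambda_n/\delta&\text{(switching rule)},\\\lambda_n^{1/5}&\text{(plain rule)}.\end{cases}$$

**Lemma 4.4** *For each $R>0$ there is a nonnegative sequence $\eta_n\to0$ such that the following holds for all sufficiently large $n$. If $x_n\in B_R$, $y\in C\cap B_R$, and $a\in A(y)$, then*
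$$\begin{aligned}W_{n+1}(w_n,y)\le W_n(x_n,y)&-2\chi_n\lambda_n\big[\langle a,y_n-y\rangle+L\,\mathrm d(y_n,C)\big]\\&-2\beta_n(f(y_n)-f(y))+\beta_n\eta_n.\end{aligned}\tag{11}$$
*For the switching rule, $\eta_n=\mathcal O(\lambda_n^2/\alpha_n)$.*

*Proof* Take $n$ so large that Lemma 4.3 applies and $\rho_n\le1$. Put $s_n:=s_n(\bar x)$ and
$$\Delta_n:=W_{n+1}(w_n,y)-W_n(x_n,y)+2\chi_n\lambda_n\langle a,y_n-y\rangle+2\beta_n(f(y_n)-f(y)).$$
From $\rho_{n+1}\le\rho_n$, (9), and (10),
$$\Delta_n\le W_n(y_n,y)-W_n(x_n,y)+M\chi_n\lambda_n(\lambda_n+\rho_n).\tag{12}$$
Applying (8) to $y$ and to $\bar x$ gives
$$W_n(y_n,y)-W_n(x_n,y)\le4Kr_n^2-2\rho_nr_ns_n.\tag{13}$$

*Switching rule.* If $\chi_n=0$, then $s_n\ge\delta$ by Lemma 4.1. Hence (12) and (13) give $\Delta_n\le0$. If $\chi_n=1$, then $y_n=x_n\in C$, and (12) gives $\Delta_n\le M(1+2K/\delta)\lambda_n^2$. In both cases (11) holds with $\eta_n:=M(1+2K/\delta)\lambda_n^2/\alpha_n$.

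*Plain rule.* Here $r_n^2=\lambda_n\rho_n$, $\rho_nr_n=\lambda_n/\rho_n$, and $\lambda_n\le r_n\le\rho_n$. Therefore,
$$\Delta_n\le(4K+2M)\lambda_n\rho_n-2\lambda_ns_n/\rho_n.$$
By Lemma 4.2, the points $z_{n,k}$ lie in a bounded set $X\subset V$ determined by $R$. Let $\kappa,\theta$ be its constants in (6), and let $E:=\sup_{x\in X}\mathrm d(x,C)$.

If $s_n\ge LE\rho_n$, then $L\,\mathrm d(y_n,C)\le s_n/\rho_n$. Otherwise, apply (6) with $x=y_n$ and $z_k=z_{n,k-1}$. Together with Lemma 4.2, it gives
$$\mathrm d(y_n,C)\le\kappa(2s_n+Kr_n)^\theta\le\kappa(2LE+K)^\theta\rho_n^\theta.$$
In both cases $\Delta_n+2L\lambda_n\mathrm d(y_n,C)\le M'\lambda_n^{1+\theta/5}$, with $M'$ independent of $n$, $y$, and $a$. Take $\eta_n:=M'\lambda_n^{1+\theta/5}/\alpha_n$. □

When $x^\star\in B_R$, combining (7) with (11) gives
$$W_{n+1}(w_n,x^\star)\le W_n(x_n,x^\star)-2\beta_n(f(y_n)-f(x^\star))+\beta_n\eta_n.\tag{14}$$
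For $p\le q$, put $\tau(p,q):=\sum_{n=p}^{q-1}\beta_n$.

**Lemma 4.5** *Only finitely many restarts occur, the sequences $(x_n)$ and $(y_n)$ are bounded, and $\sum_n\beta_n=\infty$.*

*Proof* Let $Y$ be the set of points within distance $1$ of $\{x:f(x)\le f(x^\star)+1\}$. It is bounded by (1). Put
$$\Gamma:=\sup\{W_0(x,x^\star):x\in Y\cup\{x_0\}\},\qquad R:=\sqrt\Gamma+\|x_0-x^\star\|.$$
Then $x^\star\in B_R$, and $W_n(x,x^\star)\le\Gamma$ implies $x\in B_R$. Choose $n_1$ such that, for $n\ge n_1$, Lemmas 4.3 and 4.4 apply with this $R$, $\eta_n\le2$, and $M\lambda_n\le1$. For such $n$,
$$W_n(x_n,x^\star)\le\Gamma\quad\Longrightarrow\quad W_{n+1}(w_n,x^\star)\le\Gamma.\tag{15}$$
Indeed, this follows from (14) if $f(y_n)\ge f(x^\star)+1$. Otherwise $w_n\in Y$ by (9), and we use $W_{n+1}\le W_0$.

If there were infinitely many restarts, some iteration $n\ge n_1$ would begin with $x_n=x_0$ and $m\ge R$. Then $W_n(x_n,x^\star)\le\Gamma$, and induction with (15) would exclude every later restart. Hence the number of restarts is finite. Step 5 and Lemma 4.2 now give boundedness.

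For the plain rule, $\beta_n=\alpha_n$. For the switching rule, put $D_n:=\|x_n-\bar x\|^2$, and take $M$ from Lemma 4.3 for a ball containing all $x_n$. Let $n$ be large, so that in particular $x_{n+1}=w_n$ and $2K\lambda_n\le\delta$. If $\chi_n=0$, then (8) gives $D_{n+1}\le D_n-\delta\lambda_n$. If $\chi_n=1$, then (9) gives $D_{n+1}\le D_n+M\lambda_n$. Thus
$$\delta\lambda_n\le D_n-D_{n+1}+(M+\delta)\chi_n\lambda_n.$$
Multiply by $\epsilon_n$, use $\epsilon_nD_{n+1}\ge\epsilon_{n+1}D_{n+1}$, and sum. For large $p$ and all $q>p$, this gives
$$\delta\sum_{n=p}^{q-1}\alpha_n\le\epsilon_pD_p+(M+\delta)\tau(p,q).\tag{16}$$
Hence $\sum_n\beta_n=\infty$. □

When $\tau(p,q)>0$, define $\hat y(p,q):=\tau(p,q)^{-1}\sum_{n=p}^{q-1}\beta_ny_n$.

**Lemma 4.6** *For each $R>0$ there is $M_1>0$ such that, for all sufficiently large $p$,*
$$\langle a,\hat y(p,q)-y\rangle+L\,\mathrm d(\hat y(p,q),C)\le M_1\epsilon_p\big(1+\tau(p,q)^{-1}\big)\tag{17}$$
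*whenever $\tau(p,q)>0$, $y\in C\cap B_R$, and $a\in A(y)$. If $p_l\to\infty$ and $\inf_l\tau(p_l,q_l)>0$, then every weak cluster point of $(\hat y(p_l,q_l))_l$ belongs to $S$.*

*Proof* Enlarge $R$ so that $B_R$ contains all $x_n$. Multiply (11) by $\epsilon_n$, and note that $\epsilon_n\chi_n\lambda_n=\beta_n$. Since $f$ is bounded on bounded sets, there is a constant $M_2$ such that, for large $n$,
$$2\beta_n\big[\langle a,y_n-y\rangle+L\,\mathrm d(y_n,C)\big]\le\epsilon_nW_n(x_n,y)-\epsilon_{n+1}W_{n+1}(x_{n+1},y)+M_2\epsilon_n\beta_n.$$
Summation and the convexity of $\mathrm d(\cdot,C)$ give (17).

Along $(p_l,q_l)$, the right side of (17) tends to $0$. Taking $(y,a)=(x^\star,a^\star)$ and using (7) shows that $\mathrm d(\hat y(p_l,q_l),C)\to0$. Hence a weak cluster point $\hat y$ lies in $C$. Since $R$ is arbitrary, (17) also gives $\langle a,\hat y-y\rangle\le0$ for all $y\in C$ and $a\in A(y)$. Proposition 2.2 yields $\hat y\in S$. □

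*Proof of Theorems 4.1(i) and 4.2* Choose $R$ so that $B_R$ contains $x^\star$ and all $x_n$. Put $U_n:=W_n(x_n,x^\star)$, and take $b^\star$ from Proposition 2.1. By (9), boundedness, and $\rho_n\to0$, we have $U_{n+1}-\|y_n-x^\star\|^2\to0$. Hence (1) and (14) give, for large $n$,
$$U_{n+1}\le U_n-\mu\beta_nU_{n+1}+\beta_nh_n,\qquad h_n=2\langle b^\star,x^\star-y_n\rangle+o(1).\tag{18}$$

Fix $\zeta>0$. We claim that there is $P$ such that
$$\sum_{n=p}^{q-1}\beta_nh_n\le\zeta+\frac{\mu\zeta}2\tau(p,q)\qquad(P\le p\le q).\tag{19}$$
Otherwise (19) fails along pairs $(p_l,q_l)$ with $p_l\to\infty$. Since $(h_n)$ is bounded, $\inf_l\tau(p_l,q_l)>0$. Dividing by $\tau(p_l,q_l)$ gives
$$\liminf_l\,2\langle b^\star,x^\star-\hat y(p_l,q_l)\rangle\ge\mu\zeta/2.$$
The averages are bounded, so Lemma 4.6 provides $\hat y\in S$ with $\langle b^\star,\hat y-x^\star\rangle<0$. This contradicts Proposition 2.1 and proves the claim.

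Enlarge $P$ so that (18) holds for $n\ge P$. Given $q\ge P$, let $p$ be the last index in $[P,q]$ with $U_p\le\zeta$, or let $p:=P$ if there is none. Then $U_{n+1}>\zeta$ for $p\le n<q$, and (18) and (19) give
$$0\le U_q\le U_p+\zeta-\frac{\mu\zeta}2\tau(p,q).$$
Since $\tau(P,q)\to\infty$, the second alternative is impossible for large $q$. Thus $U_q\le2\zeta$ for all large $q$. As $\zeta$ is arbitrary, $\|x_n-x^\star\|^2\le U_n\to0$. □

*Proof of Theorem 4.1(ii)* By (16), there is $c_0>0$ with $\tau(n,2n)\ge c_0n^{1/2-c}$ for large $n$. Whenever $\chi_l=1$, we have $y_l=x_l\in C$. Hence $\hat x_n=\hat y(n,2n)\in C$. Summing (14) and using the convexity of $f$ gives
$$2(f(\hat x_n)-f(x^\star))\le\frac{U_n}{\tau(n,2n)}+\sup_{l\ge n}\eta_l=\mathcal O(n^{c-1/2}).$$
The second estimate follows from (17) and $\epsilon_n=(n+1)^{-c}$. □

### 4.2 Proofs of Propositions 4.1 and 4.2

*Proof of Proposition 4.1* Sufficiency follows from Theorem 4.1(i). For necessity, take $I=J=K=1$, $T_1=\mathrm{Id}$, and $V=H$, so that $\chi_n=1$ for all $n$.

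If $u\le v$, use the instance of Example 3.1 with $x_0=0$. Since $\lambda_n\le\alpha_n\le1$, recursion (4) keeps $x_n$ in $[0,1/4]$, whereas $x^\star=1$.

If $u>1$, take $H=\mathbb R$, $A=0$, $f(x)=x^2/4$, and $x_0=1$. Then $x_n=\prod_{l<n}(1-\alpha_l/2)$ has a positive limit, whereas $x^\star=0$.

If $u\ge2v$, take $H=\mathbb R^2$, $A(s,t)=(-t,s)$, $f=\|\cdot\|^2/8$, and $x_0\ne0=x^\star$. Since $\alpha_n\le\lambda_n^2\le1$,
$$\|w_n\|^2=(1+\lambda_n^2)(1-\alpha_n/4)^2\|x_n\|^2\ge(1+\lambda_n^2)(1-\lambda_n^2/2)\|x_n\|^2\ge\|x_n\|^2.$$
Hence $\|x_n\|\ge\|x_0\|$ for all $n$, whether or not restarts occur. □

*Proof of Proposition 4.2* (i) We use Lemma 4.1, whose proof needs only (A1), and a convex combination argument that goes back to [10]. Choose $\delta\in(0,1]$ with $B(\bar x,\delta)\subset\operatorname{Fix}(T_k)$ for $k\in\mathcal K_2$. Let $t$ be the maximum in (6). Since $\mathrm d(\cdot,C)$ is bounded on $X$, it suffices to treat $t<\delta$.

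In this case Lemma 4.1 gives $z_k\in\operatorname{Fix}(T_k)$ for $k\in\mathcal K_2$. For $k\in\mathcal K_1$, it gives
$$\|x-T_k(x)\|\le2\|x-z_k\|+\|z_k-T_k(z_k)\|\le2t.$$
If $t=0$, then $x\in C$, so let $t>0$. Let $p$ be the projection of $x$ onto $D:=\bigcap_{k\in\mathcal K_1}\operatorname{Fix}(T_k)$, with $D:=H$ if $\mathcal K_1=\emptyset$. By (5), there are $\kappa'$ and $\theta$, depending only on $X$, such that $\xi:=\|x-p\|+t\le\kappa't^\theta$.

The point $q:=(\delta p+\xi\bar x)/(\delta+\xi)$ lies in $D$. For $k\in\mathcal K_2$, we have $\|p-z_k\|\le\xi$, and therefore
$$q=\frac\delta{\delta+\xi}z_k+\frac\xi{\delta+\xi}\Big(\bar x+\frac\delta\xi(p-z_k)\Big)\in\operatorname{Fix}(T_k).$$
Thus $q\in C$. Since $\|p-\bar x\|\le\|x-\bar x\|$, we obtain $\mathrm d(x,C)\le\xi(1+\|x-\bar x\|/\delta)$. This proves (6).

(ii) Let $x\in H$ and $z:=P_k(x)$, and let $y$ satisfy $P_k(y)\in\operatorname{Fix}(T_k)$. Since $\Pi_k(x-y)=z-P_k(y)$,
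$$\langle x-\hat T_k(x),x-y\rangle=\langle z-T_k(z),z-P_k(y)\rangle\ge\|z-T_k(z)\|^2\ge\|x-\hat T_k(x)\|^2.$$
Hence $\hat T_k$ is a cutter with fixed point set $P_k^{-1}(\operatorname{Fix}(T_k))$. This set meets $V_k$ exactly in $\operatorname{Fix}(T_k)$, and its interior contains $\operatorname{ri}\operatorname{Fix}(T_k)$.

After a translation, $\max_k\mathrm d(\cdot,V_k)$ and $\mathrm d(\cdot,\bigcap_kV_k)$ are seminorms on $\mathbb R^N$ with the same kernel. They are therefore equivalent, so the $P_k$ satisfy (5) with $\theta=1$. Now apply (i). □

### 4.3 Applications to network utility maximization and stochastic control

In the network problem of [12, Subsection 4.2], $C\subset\mathbb R^N$ consists of the nonnegative rate vectors that respect all link capacities. The operator $A$ is the gradient of a weighted sum of squared distances to the demand sets. The utility of source $i$ is $\omega_i\log(x_i+p_i)$, with $\omega_i,p_i>0$.

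Suppose that all capacities are positive and that every source uses a link. Then $C$ is compact with nonempty interior, and $S\ne\emptyset$. Define $f_i$ as minus the utility on a compact interval $[0,M_i]$ containing the feasible rates. Continue it outside by its second-order Taylor polynomials at the endpoints. Each $f_i$ depends on one coordinate, so it is not strongly convex when $N\ge2$. Their sum is strongly convex, which is all that (A3) requires. Theorem 4.1 thus applies with $V=\mathbb R^N$. It continues to apply if the links describe their capacity sets by arbitrary cutters.

In the control problem of [12, Subsection 4.3], the $T_k$ are projections onto sets defined by linear equations and linear matrix inequalities. The operator $A$ is the identity minus another such projection, and $f$ is a strongly convex regularization of minus the trace.

The $T_k$ are semialgebraic. The Łojasiewicz inequality [4, Corollary 2.6.7] states that continuous semialgebraic functions $\phi,\psi$ on a compact semialgebraic set, with $\phi^{-1}(0)\subset\psi^{-1}(0)$, satisfy $|\psi|\le\kappa|\phi|^\theta$ for some $\kappa>0$ and $\theta\in(0,1]$. This gives (5). By Proposition 4.2(i), Theorem 4.2 applies with $V=H$ whenever $S\ne\emptyset$. Neither strict feasibility nor the value of $\theta$ is needed.

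## 5 Conclusion and future work

The unrestricted convergence stated in [12] fails for every prescribed choice of step sizes. With normalized overshoot steps, an incremental algorithm solves every instance of Problem 3.1 in $\mathbb R^N$, given the affine hull of $C$. Without that information, it converges under the directional condition (6).

Two restrictions remain. We make no convergence claim when the affine hull is unknown and (6) fails. The analysis also assumes exact directions $\nu_k$, even for very small residuals, and Proposition 3.1 shows that some discontinuous use of the mappings is unavoidable. It would be useful to find how much relative error in these directions can be tolerated, and to extend the algorithm from rings to general networks.
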